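\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb R}}
\def\vy{{\bf y}}
\def\vz{{\bf z}}
\def\vw{{\bf w}}
\def\ve{{\bf e}}
\def\vb{{\bf b}}
\def\vg{{\bf g}}
\def\tr{{\rm tr}\,}
\def\CC{{\cal C}}
\def\eps{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}}

\begin{document}

\title{Asymptotic effect of a prescribed nugget on fitting Mat\'ern models to dense data: a universal bias, the breakdown of the maximum likelihood range in dimension two or more, and a trace correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mat\'ern models are often fitted with a noise variance fixed in advance, for instance a small numerical ``jitter'' when the data are noise-free. We study this practice for a centered Gaussian Mat\'ern field on $\R^d$ with regularity $\nu$. The sites become dense and are locally equidistributed (e.g.~a grid or a random sample), the domain is fixed or expanding, and the range is searched in a compact interval. For noise-free data, known $\nu$ and any fixed jitter, however small, the maximum likelihood (ML) estimate of the microergodic parameter tends to $2\nu/(2\nu+d)$ times the true value, and the standardized kriging error at a random site is asymptotically normal with variance $d/(2\nu)$. If $d\ge2$, the ML range is the largest one allowed, with probability tending to one. If $\nu$ is estimated over a wide enough interval, its limit exceeds the true value. For noisy data, known $\nu$, $d\in\{2,3\}$ and an expanding domain, ML is consistent exactly when the relative error on the noise variance (assumed to converge) vanishes faster than an explicit rate, whereas Girard's CGEM-EV method only needs this error to vanish. Finally, for noise-free data, subtracting one trace from the jittered deviance restores consistency for $\nu$ and, when $\nu$ is known, for the microergodic parameter. For known $\nu$, $d\le3$ and an expanding domain, the resulting range and variance estimates attain the efficiency bound of the exact noise-free likelihood.
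\end{abstract}

\section{Introduction}

Let $Z$ be a centered stationary Gaussian field on $\R^d$ with the Mat\'ern covariance function
$$
x\mapsto c\int \frac{e^{i\omega\cdot x}}{(\theta^2+|\omega|^2)^{\alpha}}\,dm(\omega),\qquad
\alpha:=\nu+\frac d2,\qquad dm(\omega):=\frac{d\omega}{(2\pi)^d}. \eqno(1.1)
$$
Here $\nu>0$ is the regularity and $\theta>0$ the inverse range. The variance is $\tau^2=\kappa_\nu c\,\theta^{-2\nu}$, with $\kappa_\nu=\Gamma(\nu)/((4\pi)^{d/2}\Gamma(\alpha))$, so $c$ is the microergodic parameter of Zhang (2004) up to the factor $\kappa_\nu$. The index $0$ marks true values, and $\nu=\nu_0$ is known unless otherwise stated. The observation $\vy$ has entries
$$
y_j=Z(Lu_j)+\sigma_0\epsilon_j,\qquad j=1,\dots,n. \eqno(1.2)
$$
The $u_j$ are distinct points of a compact set $D$, the $\epsilon_j$ are i.i.d.~standard normal and independent of $Z$, and $\sigma_0\ge0$. The sites, $\sigma_0$ and $L\ge1$ may depend on $n$, and the sampling intensity $\rho:=n/L^d$ tends to infinity. The infill framework is $L=1$. When $L\to\infty$ the domain expands, and no relation between the rates of $L$ and $\rho$ is imposed.

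The model is fitted with a {\it prescribed} noise variance $\eta>0$, which need not equal $\sigma_0^2$. Let $T$ be the candidate covariance matrix of $(Z(Lu_j))_j$ divided by $\eta$, and put $B:=(I+T)^{-1}$ and $A:=I-B$. The ML estimate $(\hat c,\hat\theta)$ minimizes the deviance
$$
\ell:=\log\det(I+T)+\eta^{-1}\vy^TB\vy. \eqno(1.3)
$$
The CGEM-EV method (``conditional Gibbs-energy mean and empirical variance'') of Girard (2009) avoids the determinant. It solves in $\theta$ the equation
$$
\eta^{-1}\vy^TA(I-A)\vy=\tr A,\quad\hbox{with $\tau^2$ fixed at }\ \hat\tau^2_{\rm EV}:=n^{-1}\vy^T\vy-\eta. \eqno(1.4)
$$
For time series on a fine grid and $\eta=\sigma_0^2$, Girard proves that this method is nearly as efficient as ML when $\nu$ is moderate; the case without noise is in Girard (2016). He also suggests running it on noise-free data with a small prescribed $\eta$, for numerical stability, and he examines this by simulation in Girard (2017). The same device, called jitter, is a default of Gaussian process software (see e.g.~Basak et al.~2021). It is then natural to ask what the two methods estimate when $\eta\neq\sigma_0^2$, and whether ML is still the better one.

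The correctly specified model with noise is now well understood in the infill framework: see Chen et al.~(2000), Tang et al.~(2021) and the general efficiency theory of Castruccio (2026). Less is known about a wrong $\eta$. Its practical effects are discussed by Ranjan et al.~(2011), Gramacy and Lee (2012) and Andrianakis and Challenor (2012). Wang (2021) considers a fixed function of the reproducing kernel space and a nugget proportional to the fitted variance, and shows that reliable intervals and optimal prediction are then incompatible. The work closest to our question is Bachoc (2018). He proves that, in an expanding domain with bounded sampling intensity, misspecified ML asymptotically minimizes a Kullback--Leibler divergence, and he observes numerically that an understated noise variance shortens the ML range. To our knowledge the limits under dense sampling have not been identified.

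We show that these limits are simple. Take noise-free data, a fixed $\eta$, sites satisfying (H1) below, and $\theta$ restricted to a compact interval. Then:
\begin{itemize}
\item $\hat c\to 2\nu c_0/(2\nu+d)$, whatever $\eta$ and the density of the sites (Theorem~3.1);
\item an estimated regularity, searched in a wide enough interval, has a limit larger than $\nu_0$ (Theorem~3.3);
\item the standardized kriging error at a random site tends in law to $N(0,d/(2\nu))$ (Theorem~3.4);
\item if $d\ge2$, the ML range goes to the largest value allowed (Theorem~4.1).
\end{itemize}
Under a mild separation condition, Theorem~3.2 gives the exact rate at which the jitter must vanish for $\hat c$ to be consistent.

The breakdown of the ML range is not specific to noise-free data. For $d\ge2$ it occurs even when $\sigma_0^2/\eta$ tends to $1$, if it does so slowly, and CGEM-EV is then consistent in an expanding domain (Theorem~4.2). So the ranking of the two methods is reversed. Finally, for noise-free data the criterion $\ell-\tr A$ removes the bias. For $d\le3$ and $L\to\infty$ it estimates the range and the variance as efficiently as the likelihood without jitter (Theorem~4.3).

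Section~2 collects the spectral facts that we need. Section~3 deals with $c$, $\nu$ and prediction, and Section~4 with the range and the variance. The proofs are in the Appendix.

\section{Further notations and some properties of the candidate filter for scattered sites}

Let $\mu_n$ be the empirical measure of the $u_j$, and allow $\eta$ to depend on $n$. Our assumptions are:
\begin{itemize}
\item[(H1)] There is a probability density $p$, positive a.e.~on $D$ and zero outside $D$, such that $\sum_Q|\mu_n(Q)-\int_Qp|\to0$ for every dyadic sequence $h=h_n\to0$ with $nh^d\to\infty$. The sum is over the dyadic cubes $Q$ of side $h$.
\item[(H2)] $\rho\to\infty$, $\eta$ is bounded, and $r_n:=\sigma_0^2/\eta$ tends to some $r\in[0,\infty)$.
\item[(H3)] $\eta\rho^{2\nu_0/d}\to\infty$.
\end{itemize}
Regular grids satisfy (H1), with $p=1/|D|$, if $D$ has positive volume $|D|$ and a negligible boundary. So does almost every i.i.d.~sequence with density $p$. Indeed the sum then has mean $O((nh^d)^{-1/2})$, and the bounded differences inequality handles the $O(\log n)$ relevant values of $h$ simultaneously. Random sites are taken independent of the field and the noise, and we condition on them.

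For a fixed $\eta$, (H3) follows from (H2). It is also a realistic regime: with $\nu_0=5/2$, $d=1$, $\rho=10^3$ and $\eta=10^{-8}$, the quantity in (H3) is $10^7$. Put
$$
\gamma:=\frac d{2\nu+d},\qquad \Omega:=(c_0\rho/\eta)^{1/(2\alpha_0)},\qquad N:=(L\Omega)^d .
$$
Thus $\Omega$ is the frequency beyond which the nugget dominates the field. Under (H2), $\Omega\to\infty$. Since $N/n=(c_0/(\eta\rho^{2\nu_0/d}))^{\gamma_0}$, (H3) means that $N/n\to0$.

Unless otherwise stated, $(c,\theta)$ ranges over a compact rectangle $\CC\times\Theta\subset(0,\infty)^2$, where $\Theta=[\theta_-,\theta_+]$, with $(c_0,\theta_0)$ in its interior. When $r<1+2\nu/d$, the interior of $\CC$ is also assumed to contain
$$
c_*:=\frac{2\nu}{2\nu+(1-r)d}\;c_0 . \eqno(2.1)
$$
The letter $C$ denotes constants that do not depend on $n$, the sign $\asymp$ means that a ratio lies between two positive such constants, and $\|\cdot\|_2$ is the Frobenius norm.

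Let $\ve_\zeta:=n^{-1/2}(e^{i\zeta\cdot u_j})_j$. For $s>0$ and an even integrable ``symbol'' $f\ge0$, define
$$
T_s(f):=s^d\int f(\xi)\,\ve_{s\xi}\ve_{s\xi}^*\,dm(\xi).
$$
By a change of variable, for any $\Lambda>0$,
$$
T=T_{L\Lambda}(f_n)\quad{\rm with}\quad
f_n(\xi)=\frac c{c_0}\,\frac{\Omega^{2\alpha_0}}{\Lambda^{2\alpha}}\left(\frac{\theta^2}{\Lambda^2}+|\xi|^2\right)^{-\alpha}. \eqno(2.2)
$$
Given scales $s=s_n$, we call positive continuous symbols $f_n$ {\it temperate} if
$$
f_n(\xi)\le C(1+|z|)^Cf_n(\xi+z/s)\quad\hbox{for all }\xi,z.
$$
We say that $f_n\to f$ {\it regularly} if the convergence is locally uniform on $\R^d\setminus\{0\}$, $f>0$ there, and $f_n(\xi)\le C(|\xi|^{-k}+|\xi|^{-k'})$ for some $k,k'>d$. The symbols (2.2) are temperate because $\theta L\ge\theta_-$. Both properties are preserved by finite maxima and minima.

For scattered sites, the part played by Girard's candidate filter is taken by
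$$
a_n(\xi):=f_n(\xi)\,\ve_{s\xi}^*(I+T_s(f_n))^{-1}\ve_{s\xi},\qquad
a^\infty_n(\xi):=f_n(\xi)\,\ve_{s\xi}^*T_s(f_n)^{-1}\ve_{s\xi}.
$$
We call $a_n$ the filter of $f_n$. For any symbol $g$,
$$
\tr\big[T_s(g)(I+T_s(f_n))^{-1}\big]=s^d\!\int\frac g{f_n}\,a_n\,dm,\qquad
\tr\big[T_s(g)T_s(f_n)^{-1}\big]=s^d\!\int\frac g{f_n}\,a^\infty_n\,dm. \eqno(2.3)
$$
Up to normalization, $a_n$ is the ridge leverage function of Avron et al.~(2017), from whom we borrow the idea of bounding it through two dual variational problems. The next lemma is a frequency-by-frequency version, for finite designs, of the eigenvalue asymptotics of Widom (1963).

\head{Lemma 2.1.} {\it Let $(f_n)$ be temperate.

\noindent 1) For any distinct sites in $D$, $a_n\le f_n$ and $a_n\le a_n^\infty\le C$.

\noindent 2) Assume (H1), $s\to\infty$, $s^d/n\to0$ and $f_n\to f$ regularly. Then
$$
a_n(\xi)\to a(\xi):=\int_D\frac{p(u)f(\xi)}{1+p(u)f(\xi)}\,du\quad\hbox{in }L^1(\R^d),
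$$
and $s^{-d}\log\det(I+T_s(f_n))\to\iint\log(1+pf)\,du\,dm$.

\noindent 3) Under the assumptions of Part 2, $a_n^\infty\to|D|$ in $L^1$ of every ball. The same holds for the filter of $b_nf_n$ whenever $b_n\to\infty$.}

\bigskip
Let $H$ be the matrix obtained from $T$ by replacing the exponent $\alpha$ in (1.1) by $\alpha+1$. Then $c\,\partial_cT=T$ and $\partial_\theta T=-2\alpha\theta H$. With $X_1:=T$ and $X_2:=H$, the likelihood equations involve the quantities
$$
U_k:=\tr(X_kB),\qquad V_k:=\tr(X_kB^2),\qquad \lambda_k:=V_k/U_k,\qquad S:=\tr(HBHB).
$$

\head{Lemma 2.2.} {\it Under (H1)--(H3), uniformly over $\CC\times\Theta$:

\noindent 1) $U_1\asymp N$ and $\lambda_1\to d/(2\nu+d)$.

\noindent 2) $U_2=O(L)$ if $d=1$, $U_2\asymp L^2\log\Omega$ if $d=2$, and $U_2\asymp L^d\Omega^{d-2}$ if $d\ge3$. Moreover $\lambda_2\to(d-2)/(2\nu+d)$ if $d\ge2$.

\noindent 3) $S=O(L^d)$ if $d\le3$, and $S=O(U_2/\Omega)$ if $d\ge3$.}

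\head{Lemma 2.3.} {\it Assume (H1)--(H3), $d\le3$ and $L\to\infty$. Fix $(c,\theta)$, and let $K:=T^{-1/2}HT^{-1/2}$ and $J:=|D|\int(\theta^2+|\omega|^2)^{-2}dm$. Then
$$
\tr K^2\sim S\sim JL^d\qquad\hbox{and}\qquad\|K-AKA\|_2^2=o(L^d).
$$}

\section{Consistency and inconsistency}

We begin with the estimating function in (1.4), which is also the likelihood score for $c$ up to a positive factor.

\head{Theorem 3.1.} {\it Assume (H1)--(H3).

\noindent 1) In probability, uniformly over $\CC\times\Theta$,
$$
\frac{\vy^TA(I-A)\vy}{\eta\,\tr A}\to\frac{2\nu}{2\nu+d}\,\frac{c_0}c+\frac d{2\nu+d}\,r .
$$
2) If $r<1+2\nu/d$, then $\hat c\to c_*$ in probability. In particular $\hat c\to2\nu c_0/(2\nu+d)$ for noise-free data.

\noindent 3) If $r\ge1+2\nu/d$, then $\hat c=\max\CC$ with probability tending to $1$.}

\bigskip
For $d=1$ and $r=1$, Part 1 agrees with Theorem~3.1 of Girard (2009). There the factor $2\nu/(2\nu+1)$ multiplies the whole limiting equation and does not move its root. For $r=0$ the same factor becomes the asymptotic bias.

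Consistency can be recovered by letting the jitter vanish. To say how fast, we need a weak separation property:
\begin{itemize}
\item[(H4)] If $\pi_n(\eps)$ is the proportion of the $u_j$ having another site within distance $\eps n^{-1/d}$, then $\limsup_n\pi_n(\eps)\to0$ as $\eps\downarrow0$.
\end{itemize}
Grids satisfy (H4). So does almost every i.i.d.~sequence, because $\pi_n(\eps)\to\int p\,(1-e^{-C\eps^dp})$ by Lebesgue's differentiation theorem and bounded differences.

\head{Theorem 3.2.} {\it Assume $\sigma_0=0$, (H1), (H2) and (H4). Then $\hat c\to c_0$ in probability if and only if $\eta\rho^{2\nu/d}\to0$.}

\bigskip
One might hope that a free regularity parameter absorbs the misfit harmlessly. It does not. Put $q:=2\nu_0/d$, $P(x):=\int_Dp^x$ and
$$
\Psi(\gamma):=q\log\frac{P(\gamma)}{\sin\pi\gamma}+\log\frac{\gamma\,P(1-q\gamma)}{\sin\pi q\gamma},\qquad 0<\gamma<\min(1,1/q).
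$$

\head{Theorem 3.3.} {\it Assume $\sigma_0=0$ and (H1)--(H3). The function $\Psi$ has a unique minimizer $\gamma_*=d/(2\nu_*+d)$, and $\nu_*>\nu_0$. If $\nu_*\in[\nu_-,\nu_+]\subset(0,\infty)$ and $\ell$ is minimized over $(c,\theta,\nu)\in(0,\infty)\times\Theta\times[\nu_-,\nu_+]$, then $\hat\nu\to\nu_*$ in probability.}

\bigskip
For a uniform $p$, $\gamma_*$ solves $\pi q\gamma\,(\cot\pi\gamma+\cot\pi q\gamma)=1$. When $\nu_0=d/2$ this reads $\tan\pi\gamma=2\pi\gamma$ and gives $\nu_*\approx1.695\,\nu_0$. An Ornstein--Uhlenbeck process is thus assigned the regularity $0.85$.

We turn to prediction. Let $u$ be drawn from $p$, independently of everything else, and put $x=Lu$. Let $\hat Z_{c,\theta}$ and $v_{c,\theta}$ be the conditional mean and variance of $Z(x)$ given $\vy$, computed in the model with parameters $(c,\theta)$ and noise variance $\eta$.

\head{Theorem 3.4.} {\it Assume (H1)--(H3). Let $(\tilde c,\tilde\theta)\in\CC\times\Theta$ be any estimate such that $\tilde c$ tends in probability to a constant $\bar c$. Then
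$$
\frac{Z(x)-\hat Z_{\tilde c,\tilde\theta}}{\sqrt{v_{\tilde c,\tilde\theta}}}\xrightarrow[]{\cal D}N\left(0,\ \gamma\,\frac{c_0}{\bar c}+(1-\gamma)\,r\right).
$$
For ML, with $r<1+2\nu/d$, this variance equals $r+(1-r)\,d/(2\nu)$.}

\bigskip
With a jitter, plug-in ML intervals are therefore calibrated only for $\nu=d/2$. For $\nu=1/2$ and $d=2$, a nominal $95\%$ interval has limiting coverage $83\%$. For $\nu=5/2$ and $d=1$, it is too long by a factor $\sqrt5$.

\head{Remark 3.5.} Let $\sigma_0=0$ and assume (H1)--(H3). The proof of Theorem~3.3, with $\nu_-=\nu_+=\nu_0$, shows that $\hat c\to c_*$ also when $c$ ranges over $(0,\infty)$. In that setting, estimating the noise variance under the constraint that it be at least $\eta$ changes nothing. Indeed, if the constraint is inactive at a minimizer, stationarity under a common rescaling of $c$ and the noise variance makes the quadratic term of the deviance equal to $n$. The deviance, normalized as in (1.3), is then at least $n$. But $\ell(c_0,\theta_0)=O_P(N)=o_P(n)$, so the constraint is active with probability tending to $1$.

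\section{Comparison of ML, CGEM-EV and a corrected likelihood for the range and variance parameters}

At fixed $c$, the score for $\theta$ weights the frequency $\omega$ by $(\theta^2+|\omega|^2)^{-1}$. This weight is square integrable for $d\le3$, so the information on the range then lies at low frequencies. But it is integrable only for $d=1$. For $d\ge2$, a small misfit accumulates over all frequencies up to $\Omega$ and can outweigh that information. Put
$$
M_n:=\log\Omega\quad\hbox{if }d=2,\qquad M_n:=\Omega\quad\hbox{if }d\ge3.
$$

\head{Theorem 4.1.} {\it Assume (H1)--(H3), $d\ge2$ and $r<1+2\nu/d$.

\noindent 1) Suppose that $|1-r_n|M_n\to\infty$, as is the case for noise-free data. Then, with probability tending to $1$, $\ell$ has no stationary point in $\CC\times\Theta$, and
$$
\hat\theta=\theta_-\quad\hbox{if }r_n<1,\qquad\hat\theta=\theta_+\quad\hbox{if }r_n>1.
$$
2) If $d\in\{2,3\}$ and $L\to\infty$, then $\hat\theta\to\theta_0$ in probability if and only if $(1-r_n)M_n\to0$.}

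\bigskip
Part 1 holds for every $\theta_->0$. So, if $(1-r_n)M_n\to+\infty$ and $\ell$ is minimized over $\CC\times(0,\theta_+]$, the estimated range and variance both tend to infinity in probability. CGEM-EV is protected from this, because it takes the variance from the data directly.

\head{Theorem 4.2.} {\it Assume (H1)--(H3), $L\to\infty$, $r<1+2\nu/d$ and $\tau_0^2+\sigma_0^2-\eta\to\tau_*^2>0$. Suppose that the interior of $\Theta$ contains
$$
\theta_*:=\theta_0\left(\frac{\tau_0^2}{\tau_*^2}\,\frac{2\nu}{2\nu+(1-r)d}\right)^{1/(2\nu)}.
$$
Then $\hat\tau^2_{\rm EV}\to\tau_*^2$ in probability. Equation (1.4) has a root in $\Theta$ with probability tending to $1$, and all its roots in $\Theta$ tend to $\theta_*$ in probability. In particular, in every dimension, CGEM-EV restricted to $\Theta$ is consistent as soon as $r_n\to1$.}

\bigskip
For noise-free planar data and a jitter negligible compared with $\tau_0^2$, the ratio $\theta_*/\theta_0$ is about $0.84$ for $\nu=3/2$ and $0.93$ for $\nu=5/2$. The bias of CGEM-EV is thus moderate where that of ML is limited only by the search interval.

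For noise-free data the bias can be removed while keeping the jitter. Let $c^\sharp$, $\theta^\sharp$ (and $\nu^\sharp$, if $\nu$ is estimated) minimize
$$
\ell^\sharp:=\ell-\tr A. \eqno(4.1)
$$
This criterion only involves the regularized matrix $I+T$, and its extra term is the trace already needed in (1.4). Up to the constant $n$, it is the average of $\ell$ over artificial noise of variance $\eta$ added to $\vy$. Smoothing the data and the model by the same kernel is an idea of Basu and Lindsay (1994). The point here is that, under dense sampling, it can cost nothing for the range and the variance.

\head{Theorem 4.3.} {\it Assume $\sigma_0=0$ and (H1)--(H3).

\noindent 1) If $\nu$ is known, then $c^\sharp\to c_0$ in probability. If $\ell^\sharp$ is minimized over $(0,\infty)\times\Theta\times[\nu_-,\nu_+]$, where $0<\nu_-\le\nu_0\le\nu_+$, then $\nu^\sharp\to\nu_0$ in probability.

\noindent 2) Let $\nu$ be known, $d\le3$ and $L\to\infty$. Let ${\cal S}_n$ and ${\cal I}_n$ be the score and the Fisher information for $\theta$, at the truth, of the exact noise-free likelihood with $c_0$ known. Then $c^\sharp-c_0=O_P(N^{-1/2})$,
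$$
\theta^\sharp-\theta_0={\cal S}_n/{\cal I}_n+o_P(L^{-d/2}),\qquad{\cal I}_n^{1/2}(\theta^\sharp-\theta_0)\xrightarrow[]{\cal D}N(0,1),
$$
and
$$
{\cal I}_n\sim\frac{2\alpha^2\,\Gamma(2-d/2)}{(4\pi)^{d/2}}\;\theta_0^{d-2}\,|D|\,L^d .
$$}

Since $N^{-1/2}=o(L^{-d/2})$, the variance estimate $\kappa_\nu c^\sharp(\theta^\sharp)^{-2\nu}$ in Part 2 also attains its noise-free information bound. Moreover, for known $\nu$ and any $d$, Theorem~3.4 with $\bar c=c_0$ and $r=0$ shows that prediction intervals based on $(c^\sharp,\theta^\sharp)$ are asymptotically exact once the kriging variance is multiplied by $d/(2\nu+d)$.

\section{Discussion}

When the noise variance is exactly right, ML is the benchmark that CGEM-EV nearly matches. In dimension two or more this advantage of ML is fragile: an error on the noise variance that is too small to affect the consistency of CGEM-EV can send the ML range to the boundary. A fixed jitter is an extreme case. Its size determines how dense the data must be before the effects appear, but it does not enter the ML limits.

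Several limitations should be kept in mind. The results are asymptotic, and for $d=2$ the drift of the range score grows only like $\log\Omega$, so the boundary may be reached slowly. For $c$, we obtain the rate $N^{-1/2}$ from (4.1), which is slower than the rate $n^{-1/2}$ of the exact likelihood. Theorem~4.2 says nothing about roots outside a fixed compact interval. We have not treated an unknown mean, anisotropy, or a jitter proportional to the candidate variance.

The mechanism behind Theorem~4.1 is a misfit at the finest resolved scale combined with a non-integrable weight. We therefore expect similar behavior under other fine-scale errors, such as treating pixel averages as point values, but we have not proved this.

\bigskip\bigskip
\noindent{\bf REFERENCES}

{\small
\parindent=0pt\parskip=5pt

Andrianakis, I., Challenor, P.G., 2012. The effect of the nugget on Gaussian process emulators of computer models. Comput. Statist. Data Anal., 56, 4215--4228.

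Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., Zandieh, A., 2017. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. Proc. 34th Int. Conf. on Machine Learning, 253--262.

Bachoc, F., 2018. Asymptotic analysis of covariance parameter estimation for Gaussian processes in the misspecified case. Bernoulli, 24, 1531--1575.

Basak, S., Petit, S., Bect, J., Vazquez, E., 2021. Numerical issues in maximum likelihood parameter estimation for Gaussian process interpolation. arXiv:2101.09747.

Basu, A., Lindsay, B.G., 1994. Minimum disparity estimation for continuous models: efficiency, distributions and robustness. Ann. Inst. Statist. Math., 46, 683--705.

Castruccio, S., 2026. Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chen, H.S., Simpson, D.G., Ying, Z., 2000. Infill asymptotics for a stochastic process model with measurement error. Statistica Sinica, 10, 141--156.

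Girard, D.A., 2009. Asymptotic near-efficiency of the ``Gibbs-energy (GE) and empirical-variance'' estimating functions for fitting Mat\'ern models -- II: Accounting for measurement errors via ``conditional GE mean''. arXiv:0909.1046 (we refer to the later version 3).

Girard, D.A., 2016. Asymptotic near-efficiency of the ``Gibbs-energy and empirical-variance'' estimating functions for fitting Mat\'ern models -- I: Densely sampled processes. Statist. Probab. Letters, 110, 191--197.

Girard, D.A., 2017. Efficiently estimating some common geostatistical models by `energy-variance matching' or its randomized `conditional-mean' versions. Spatial Statistics, 21, 1--26.

Gramacy, R.B., Lee, H.K.H., 2012. Cases for the nugget in modeling computer experiments. Statistics and Computing, 22, 713--722.

Ranjan, P., Haynes, R., Karsten, R., 2011. A computationally stable approach to Gaussian process interpolation of deterministic computer simulation data. Technometrics, 53, 366--378.

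Tang, W., Zhang, L., Banerjee, S., 2021. On identifiability and consistency of the nugget in Gaussian spatial process models. J. Roy. Statist. Soc. B, 83, 1044--1070.

Wang, W., 2021. On the inference of applying Gaussian process modeling to a deterministic function. Electron. J. Statist., 15, 5014--5066.

Widom, H., 1963. Asymptotic behavior of the eigenvalues of certain integral equations. Trans. Amer. Math. Soc., 109, 278--295.

Zhang, H., 2004. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. J. Amer. Statist. Assoc., 99, 250--261.

}

\bigskip\bigskip
\noindent{\large\bf APPENDIX}

\bigskip
Except in the proof of Theorem~4.2, $\vy$ and $Z$ are divided by $\sqrt\eta$. Thus $\vy\sim N(0,T_0+r_nI)$ and $\ell=\log\det(I+T)+\vy^TB\vy$. We often use the fact that an inequality between spectral densities implies the same inequality between the covariance matrices.

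\head{Proof of Lemma 2.1.} Write $T=T_s(f_n)$ and $\ve=\ve_{s\xi}$. For a real $\chi\in C_c^\infty$, let $\chi\ve$ be the vector $\ve$ with its $j$-th entry multiplied by $\chi(u_j)$. We have
$$
\chi\ve=\int\hat\chi(z)\,\ve_{s\xi+z}\,dm(z),\qquad T=\int f_n(\xi+z/s)\,\ve_{s\xi+z}\ve_{s\xi+z}^*\,dm(z).
$$
The Cauchy--Schwarz inequality, applied to $\vw^*\chi\ve$ with $\vw=T^{-1}\chi\ve$, gives
$$
(\chi\ve)^*T^{-1}(\chi\ve)\le\int\frac{|\hat\chi(z)|^2}{f_n(\xi+z/s)}\,dm(z). \eqno({\rm A}.1)
$$
Taking $\chi=1$ on $D$ yields $a_n^\infty\le C$. The other bounds of Part 1 follow from $(I+T)^{-1}\le I$ and $(I+T)^{-1}\le T^{-1}$.

{\it Upper bound in Part 2.} Fix $\xi\ne0$. By dominated convergence, $f_n(\xi)$ times the right side of (A.1) tends to $\int\chi^2$. As $D$ is compact, it follows that $\limsup a_n^\infty(\xi)\le|D|$. Next, $\ve^*(I+T)^{-1}\ve$ is the minimum over $\vg$ of $\vg^*T^{-1}\vg+|\ve-\vg|^2$. Take $\vg=\chi\ve$. Since (H1) implies that $\mu_n$ converges weakly to $p$,
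$$
\limsup a_n(\xi)\le\int\chi^2+f(\xi)\int(1-\chi)^2p .
$$
Letting $\chi$ tend to $pf(\xi)/(1+pf(\xi))$ in $L^2((1+p)du)$ gives $\limsup a_n(\xi)\le a(\xi)$. By Part 1 and regularity, the $a_n$ have a common integrable majorant, so $\int(a_n-a)_+\,dm\to0$. For the $L^1$ convergence it remains to show that $\liminf\int a_n\,dm\ge\int a\,dm$.

{\it Lower bound in Part 2.} Let $g$ be a continuous symbol, compactly supported away from $0$, with $g\le(1-\eps)f$. Then $g\le f_n$ for large $n$. Since $\tr T(I+T)^{-1}$ increases with $T$, (2.3) gives
$$
\int a_n\,dm\ge\int g(\xi)\,\ve_{s\xi}^*(I+T_s(g))^{-1}\ve_{s\xi}\,dm(\xi). \eqno({\rm A}.2)
$$
Fix $\xi$ with $g(\xi)>0$ and put $\psi:=1/(1+g(\xi)p)$, so that $\psi p$ is bounded. Choose a dyadic $h$ with $hs\to0$ and $nh^d\to\infty$. Choose $\delta_n>0$, tending to $0$, such that the sum in (H1) is at most $\delta_n^2$. Call a cube $Q$ good if $|\mu_n(Q)-\int_Qp|<\delta_n\int_Qp$. The other cubes have total $p$-mass at most $\delta_n$. So the restriction $\phi_n$ of $\psi p$ to the good cubes tends to $\psi p$ in $L^1$ and in $L^2$.

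Put $\psi_j:=\int_Q\phi_n/\mu_n(Q)$ if $u_j$ lies in a good cube $Q$, and $\psi_j:=0$ otherwise. The measure $\bar\mu_n:=n^{-1}\sum_j\psi_j\delta_{u_j}$ gives each cube the same mass as $\phi_n$. Let $\vw$ be the vector $\ve$ with its $j$-th entry multiplied by $\psi_j$. Then
$$
\vw^*\ve=\int\phi_n\to\int\psi p,\qquad
|\vw|^2=\sum_{Q\ {\rm good}}\frac{(\int_Q\phi_n)^2}{\mu_n(Q)}\le\frac{\int\psi^2p}{1-\delta_n},
$$
and
$$
\vw^*T_s(g)\vw=\int g(\xi+z/s)\,|\hat{\bar\mu}_n(z)|^2\,dm(z).
$$
The last integrand vanishes outside a ball $|z|\le Rs$. If $k\in L^2$ has its spectrum in this ball, then
$$
\left|\int k\,d\bar\mu_n-\int k\phi_n\right|\le\sqrt d\,h\,\|\phi_n\|_{L^2}\Big(\sum_Q|Q|\sup_Q|\nabla k|^2\Big)^{1/2}\le Chs\,\|k\|_{L^2}.
$$
For the second inequality, write $k=k*s^d\Phi(s\,\cdot)$ with a fixed Schwartz function $\Phi$. Since $hs\le1$, $\sup_Q|\nabla k|$ is at most the value of $Cs\,|k|*s^d(1+s|\cdot|)^{-d-1}$ at any point of $Q$, and Young's inequality applies. By duality, the $L^2$ norm of $\hat{\bar\mu}_n-\hat\phi_n$ on the ball tends to $0$. Hence $\vw^*T_s(g)\vw\to g(\xi)\int\psi^2p^2$.

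Now $\ve^*(I+T_s(g))^{-1}\ve\ge2\vw^*\ve-|\vw|^2-\vw^*T_s(g)\vw$, so the lower limit of the left side is at least
$$
2\int\psi p-\int\psi^2p\,(1+g(\xi)p)=\int\psi p.
$$
Apply Fatou's lemma in (A.2) and let $g$ increase to $f$. This proves the $L^1$ convergence.

For the determinant, use $\log\det(I+T)=\int_0^1\tr[bT(I+bT)^{-1}]\,db/b$. By Part 1 and regularity, the trace is at most $s^d\int\min(C,bf_n)\,dm\le Cs^db^{\eps}$ for some $\eps>0$. Dominated convergence gives the stated limit.

{\it Part 3.} The filter of $bf_n$ increases with $b$ and is at most $a_n^\infty$, which is bounded and has upper limit at most $|D|$. For fixed $b$, this filter tends in $L^1$ to $\int_Dbpf/(1+bpf)\,du$. That limit increases to $|D|$ as $b\to\infty$, since $p>0$ a.e.~on $D$. \hfill$\square$

\head{Proof of Lemma 2.2.} It suffices to argue along an arbitrary convergent sequence of values of $(c,\theta)$. For the symbol (2.2), $\tilde a_n(\omega):=a_n(\omega/\Lambda)$ does not depend on $\Lambda$. By (2.3) and Part 1 of Lemma~2.1,
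$$
U_1=L^d\!\int\tilde a_n\,dm,\qquad U_2=L^d\!\int\frac{\tilde a_n\,dm}{\theta^2+|\omega|^2},\qquad
\tilde a_n(\omega)\le C\min\big(1,(\Omega/|\omega|)^{2\alpha}\big). \eqno({\rm A}.3)
$$
This gives $U_2=O(L)$ for $d=1$.

Take $\Lambda=\Omega$, so that $s^d=N=o(n)$ and $f_n\to(c/c_0)|\xi|^{-2\alpha}$ regularly. By Lemma~2.1, $U_1/N\to\int a\,dm$, which by scaling is a positive constant times $c^\gamma$. For $d\ge3$, $|\xi|^{-2}$ is locally integrable and the $a_n$ are uniformly bounded. So $U_2/(L^d\Omega^{d-2})\to\int a|\xi|^{-2}dm$, a positive constant times $c^{(d-2)/(2\alpha)}$.

For $d=2$, take any sequence $\Lambda\to\infty$ with $\Lambda/\Omega\to0$. By Part 3 of Lemma~2.1, the annulus $\Lambda\le|\omega|<2\Lambda$ contributes $|D|\log2/(2\pi)+o(1)$ to $U_2/L^2$. As the sequence is arbitrary, this is uniform over $\log\Omega\le\Lambda\le\Omega/\log\Omega$. By (A.3), the remaining frequencies contribute $O(\log\log\Omega)$. Thus $U_2\sim L^2|D|\log\Omega/(2\pi)$, whatever $c$.

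The function $b\mapsto U_k(bc,\theta)=\tr[bX_k(I+bT)^{-1}]$ is concave, as one sees in an eigenbasis of $T$, and its derivative at $b=1$ is $V_k$. We have shown that $U_k(bc,\theta)/U_k(c,\theta)$ tends to $b^\gamma$ for $k=1$, and to $b^{(d-2)/(2\alpha)}$ for $k=2$ and $d\ge2$. When concave functions converge to a differentiable limit, their derivatives converge. This gives the limits of $\lambda_1$ and $\lambda_2$.

Finally, write $H=\sum_{j\ge0}H^{(j)}$, where $H^{(0)}$ collects the frequencies $|\omega|<1$ and $H^{(j)}$ those with $2^{j-1}\le|\omega|<2^j$. Since $H^{(j)}\le C4^{-j}T$,
$$
\|B^{1/2}H^{(j)}B^{1/2}\|_2^2\le C4^{-j}\,\tr(H^{(j)}B)\le CL^d\,2^{j(d-4)}\min\big(1,(\Omega2^{-j})^{2\alpha}\big). \eqno({\rm A}.4)
$$
Summing the square roots shows that $S/L^d$ is $O(1)$ for $d\le3$, $O(\log^2\Omega)$ for $d=4$, and $O(\Omega^{d-4})$ for $d\ge5$. Part 3 follows. \hfill$\square$

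\head{Proof of Lemma 2.3.} Take $\Lambda=1$. Then $s=L\to\infty$, $s^d/n=1/\rho\to0$, and the symbol of $T$ is $b_nf$ with $f=(\theta^2+|\omega|^2)^{-\alpha}$ and $b_n\to\infty$. Let $w_R$ be $(\theta^2+|\omega|^2)^{-1}$ times a continuous, even, compactly supported cutoff with values in $[0,1]$, equal to $1$ for $|\omega|\le R$. Put $H_R:=T_s(b_nfw_R)$ and $K_R:=T^{-1/2}H_RT^{-1/2}$, so that $0\le K_R\le\theta^{-2}I$. The argument of (A.4), with $T^{-1}$ in place of $B$ and the bound $a_n^\infty\le C$, gives
$$
\|K-K_R\|_2^2\le CL^dR^{d-4}. \eqno({\rm A}.5)
$$
For $x\ge0$, (2.3) and Part 3 of Lemma~2.1, applied to $f(1+xw_R)$, give
$$
L^{-d}\,\tr[K_R(I+xK_R)^{-1}]=L^{-d}\,\tr[H_R(T+xH_R)^{-1}]\to|D|\int\frac{w_R}{1+xw_R}\,dm.
$$
Subtracting this from its value at $x=0$ and dividing by $x>0$, we get
$$
L^{-d}\,\tr[K_R^2(I+xK_R)^{-1}]\to|D|\int\frac{w_R^2}{1+xw_R}\,dm.
$$
Let $x\downarrow0$, using $K_R\le\theta^{-2}I$, and then $R\to\infty$, using (A.5). This yields $\tr K^2\sim JL^d$.

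Part 3 of Lemma~2.1 also gives $\tr(BK_R)=\tr[H_R(T^{-1}-B)]=o(L^d)$. Since $\|B^{1/2}K_R\|_2^2\le\theta^{-2}\tr(BK_R)$, (A.5) implies $\|B^{1/2}K\|_2^2=o(L^d)$. For $Y=A$ and for $Y=A^{1/2}$ we have $(I-Y)^2\le B$, hence
$$
\|K-YKY\|_2\le2\|(I-Y)K\|_2=o(L^{d/2}).
$$
It remains to note that $S=\|A^{1/2}KA^{1/2}\|_2^2$. \hfill$\square$

\bigskip
The results for known $\nu$ rest on one expansion of the scores. Put $G_k:=\vy^TBX_kB\vy-U_k$, so that
$$
c\,\partial_c\ell=-G_1,\qquad\partial_\theta\ell=2\alpha\theta\,G_2,\qquad G_1=\vy^TA(I-A)\vy-\tr A .
$$
Put also $\beta:=c_0/c-1$ and $\Delta:=\theta-\theta_0$. As $(c,\theta)$ varies in $\CC\times\Theta$, the matrices $T$, $H$, $B$ change at most by bounded factors in the positive semidefinite order. So $U_1$, $U_2$ and $S$ change at most by bounded factors.

\head{Lemma A.1.} {\it For any distinct sites and bounded $r_n$, and for $k\in\{1,2\}$,
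$$
G_k=\beta\,(U_k-V_k)-(1-r_n)V_k+\Delta E_k+W_k. \eqno({\rm A}.6)
$$
The $E_k$ are deterministic, with $0\le E_1\le CU_2$ and $E_2\asymp S$, and $E_2/S\to2\alpha\theta_0$ as $(c,\theta)\to(c_0,\theta_0)$, uniformly in $n$. The $W_k$ are centered, and $\sup_{\CC\times\Theta}(|W_k|+|\nabla W_k|)$ is $O_P(U_1^{1/2})$ for $k=1$ and $O_P(S^{1/2})$ for $k=2$.}

\head{Proof.} Write $T_0=(c_0/c)T+\Delta\tilde H$. The spectral density of $\tilde H$ is the average, over $\theta'$ between $\theta$ and $\theta_0$, of $2\alpha\theta'(c_0/\eta)(\theta'^2+|\omega|^2)^{-\alpha-1}$. Its ratio to that of $H$ lies between two positive constants, and tends uniformly to $2\alpha\theta_0$ as $(c,\theta)\to(c_0,\theta_0)$. Since $\tr(BX_kBT)=U_k-V_k$, (A.6) holds with $E_k:=\tr(BX_kB\tilde H)$ and $W_k:=G_k-{\rm E}\,G_k$. The claims on $E_k$ follow, using $BTB\le B$ for $k=1$.

Every partial derivative $X'$ of $X_k$ satisfies $-CX_k\le X'\le CX_k$. A derivative of $BX_kB$ of order at most $3$ is a finite sum of products $\pm BY_1B\cdots Y_iB$, in which one $Y$ is $X_k$ or a derivative of $X_k$, and the others are derivatives of $T$. For the former, $\|B^{1/2}YB^{1/2}\|_2\le C\|B^{1/2}X_kB^{1/2}\|_2$. For the latter, $B^{1/2}YB^{1/2}$ has bounded operator norm. As ${\rm Cov}(\vy)\le CB^{-1}$, $W_k$ and its derivatives up to order $3$ have variance at most $C\|B^{1/2}X_kB^{1/2}\|_2^2$. This squared norm is $\tr A^2\le U_1$ for $k=1$, and $S$ for $k=2$. Sobolev's inequality on the rectangle $\CC\times\Theta$ gives the bound on the supremum. \hfill$\square$

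\head{Proof of Theorem 3.1.} By Lemma~2.2, $U_1\to\infty$, $U_2=o(U_1)$ and $\lambda_1\to\gamma$. So (A.6) gives, uniformly in probability,
$$
G_1/U_1\to\beta(1-\gamma)-(1-r)\gamma=(1-\gamma)\,c_0/c+\gamma r-1.
$$
This is Part 1. If $\gamma r<1$, the limit is strictly decreasing in $c$ and vanishes at $c_*$. If $\gamma r\ge1$, it is positive on $\CC$. Since $c\,\partial_c\ell=-G_1$, Parts 2 and 3 follow. \hfill$\square$

\head{Proof of Theorem 3.2.} The condition $\eta\rho^{2\nu/d}\to0$ means $N/n\to\infty$. Passing to subsequences, we may assume that $N/n$ has a limit in $[0,\infty]$. If the limit is $0$, Theorem~3.1 shows inconsistency. So let it be positive.

Suppose that no other site is within $\delta:=\eps n^{-1/d}$ of $u_j$. Apply (A.1) with $\Lambda=\Omega$, $\xi=0$ and $\chi=\chi_1((\cdot-u_j)/\delta)$, where $\chi_1$ is supported in the unit ball and $\chi_1(0)=1$. As $L\delta\le1$ for large $n$, this gives
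$$
(T^{-1})_{jj}\le Cn\,(L\Omega)^{-2\alpha}\delta^{-2\nu}=C\eps^{-2\nu}(n/N)^{1/\gamma}.
$$
Hence, for every $b>0$,
$$
n^{-1}\tr(I+bT)^{-1}\le\pi_n(\eps)+Cb^{-1}\eps^{-2\nu}(n/N)^{1/\gamma}. \eqno({\rm A}.7)
$$
Also (A.3), which does not use (H3), gives $U_2\le R^{-2}U_1+CR^dL^d$ for every $R$. Since $U_1\le n$ and $L^d=o(n)$, we have $U_2=o(n)$.

If $N/n\to\infty$, then (A.7) and (H4) give $\tr B=o(n)$. So $U_1\sim n$ and $V_1\le\tr B=o(n)$. By (A.6), $G_1/n\to\beta$ uniformly in probability, and $\hat c\to c_0$.

Let now the limit be finite. The number of eigenvalues of $T$ below $1/b$ is at most $2\,\tr(I+bT)^{-1}$. The number above $b$ is at most $2\,\tr[T(bI+T)^{-1}]\le CNb^{-\gamma}$, by Part 1 of Lemma~2.1. Choosing $\eps$ small and then $b$ large, both numbers are at most $n/4$ for large $n$. So $V_1=\tr[T(I+T)^{-2}]\ge n/C$. By (A.6), $G_1/n\le|\beta|-1/C+o_P(1)$ uniformly. With probability tending to $1$, $G_1$ is therefore negative for all $c$ in a fixed neighborhood of $c_0$, which then cannot contain $\hat c$. \hfill$\square$

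\head{Proof of Theorem 3.3.} Take $\Lambda=\Omega$ and replace $c$ by $t:=(c/c_0)\Omega^{2(\alpha_0-\alpha)}$. The symbol of $T$ is $t(\theta^2/\Omega^2+|\xi|^2)^{-\alpha}$. The symbol $f_{0,n}$ of $T_0$ tends to $f_0:=|\xi|^{-2\alpha_0}$. Define
$$
{\cal L}(f):=\iint\log(1+pf)\,du\,dm,\qquad{\cal Q}(f):=\iint\frac{pf_0}{1+pf}\,du\,dm\in(0,\infty].
$$

{\it Step 1: one sequence of symbols.} Let $(f_n)$ be temperate and tend to $f$ regularly, and let $B=(I+T_s(f_n))^{-1}$. The log-determinant divided by $N$ tends to ${\cal L}(f)$. We claim that $\vy^TB\vy/N$ exceeds any given number smaller than ${\cal Q}(f)$, with probability tending to $1$.

Take a continuous symbol $g\le(1-\eps)f_0$, compactly supported away from $0$. The form $\vy^TB\vy$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $B^{1/2}T_0B^{1/2}$. For large $n$, these dominate the eigenvalues of $B^{1/2}T_s(g)B^{1/2}$. The latter are bounded, because $g\le Cf_n$. By (2.3) and Lemma~2.1, their sum divided by $N$ tends to $\iint pg/(1+pf)$. Chebyshev's inequality and $g\uparrow f_0$ prove the claim.

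Suppose in addition that $f_{0,n}\le Cf_n$ on the unit ball. The mean of $\vy^TB\vy/N$ is $\int(f_{0,n}/f_n)a_n\,dm$. The integrand is bounded on the unit ball and is at most $f_0$ outside, so the mean tends to ${\cal Q}(f)<\infty$. Together with the claim, this gives $\vy^TB\vy/N\to{\cal Q}(f)$ in probability.

{\it Step 2: the limit criterion.} Let $F(t,\gamma)$ be the value of ${\cal L}+{\cal Q}$ at $f=t|\xi|^{-2\alpha}$, and let $m_d$ be the $m$-measure of the unit ball. Polar coordinates and $\int_0^\infty x^{b-1}(1+x)^{-1}dx=\pi/\sin\pi b$ give
$$
F(t,\gamma)=\pi m_d\left(t^\gamma\,\frac{P(\gamma)}{\sin\pi\gamma}+t^{-q\gamma}\,\frac{\gamma P(1-q\gamma)}{\sin\pi q\gamma}\right)\quad\hbox{if }q\gamma<1,
$$
and $F=\infty$ otherwise. For $q\gamma<1$ the minimum in $t$ is attained at a single point, and equals a constant times $\exp(\Psi(\gamma)/(q+1))$. For $\gamma=\gamma_0$ that point is $t=1-\gamma_0$.

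The functions $\log P$ (by H\"older's inequality) and $\log(x/\sin x)$ are convex, and $-\log\sin x$ is strictly convex. So $\Psi$ is strictly convex. It tends to infinity at both ends of its interval. Hence $F$ has a unique minimizer $(t_*,\gamma_*)$. Since $1-q\gamma_0=\gamma_0$, the terms in $P$ and the two cotangents cancel in $\Psi'(\gamma_0)$, which leaves $\Psi'(\gamma_0)=1/\gamma_0>0$. Thus $\gamma_*<\gamma_0$, that is, $\nu_*>\nu_0$. In particular the last part of Step 1 applies at $(t_*,\theta_0,\nu_*)$, where therefore $\ell/N\to\min F$ in probability.

{\it Step 3: uniformity.} Consider the box $|\log(t/t')|\le\eps$, $|\alpha-\alpha'|\le\eps$, $\theta\in\Theta$. At each $\xi$ the symbol is monotone in each parameter separately. So it lies between the minimum $f_n^-$ and the maximum $f_n^+$ of its values at the corners of the box. These symbols are temperate and have regular limits $f^\pm$. The log-determinant increases with the symbol, and $\vy^TB\vy$ decreases. By Step 1, the infimum of $\ell/N$ over the box exceeds any given number smaller than ${\cal L}(f^-)+{\cal Q}(f^+)$, with probability tending to $1$. As $\eps\downarrow0$, this sum increases to $F(t',\gamma')$.

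The region $t\ge t_+$ is handled by a lower envelope alone, for which ${\cal L}(f^-)\to\infty$ as $t_+\to\infty$. The region $t\le t_-$ is handled by an upper envelope alone, for which ${\cal Q}(f^+)\to\int f_0\,dm=\infty$ as $t_-\to0$. By compactness, the complement of any neighborhood of $(t_*,\gamma_*)$ is covered by finitely many boxes and these two regions, on each of which $\ell/N$ exceeds $\min F$ by a fixed amount with probability tending to $1$. So $(\hat t,\hat\gamma)\to(t_*,\gamma_*)$ in probability. \hfill$\square$

\head{Proof of Theorem 3.4.} {\it Step 1: the sites near $u$.} Let $s=L\Omega$ and $\mu_{n,u}:=(N/n)\sum_j\delta_{s(u_j-u)}$. Choose a dyadic $h$ with $hs\to0$ and $nh^d\to\infty$. For $k\in C_c^1$, compare $\int k\,d\mu_{n,u}$ with $\int s^dk(s(u'-u))p(u')\,du'$, by moving the mass of each cube to one of its corners. Their distance in $L^1(du)$ is at most a constant times the sum in (H1), plus $O(hs)$. Hence $\int k\,d\mu_{n,u}\to p(u)\int k$ in $L^1(du)$. Every subsequence thus has a further subsequence along which, for a.e.~$u\in D$, $\mu_{n,u}$ converges vaguely to $p(u)$ times Lebesgue measure. It suffices to prove the limit law along such a subsequence, for a fixed such $u$ with $p(u)>0$.

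{\it Step 2: the kriging variance.} Fix $(c,\theta)$. Let $f_n$ be the symbol of $T$ and $f=(c/c_0)|\xi|^{-2\alpha}$ its limit. The variational formula for a conditional variance, after rescaling by $s$ around $u$, reads
$$
\frac nN\,v_{c,\theta}=\sup\left\{g(0)^2:\ \int\frac{|\hat g|^2}{f_n}\,dm+\int g^2\,d\mu_{n,u}\le1\right\},
$$
where $g$ ranges over the Sobolev space of order $\alpha$. We claim that
$$
\frac nN\,v_{c,\theta}\to\int\frac{dm}{1/f+p(u)}={\rm const}(u)\cdot c^\gamma. \eqno({\rm A}.8)
$$
The right side is the same supremum for the limit energy $\int|\hat g|^2(1/f+p(u))\,dm$. Test functions in $C_c^\infty$ give the lower bound.

For the upper bound, let $g_n$ satisfy the constraint, so that $\int|\xi|^{2\alpha}|\hat g_n|^2\le C$. Let $\Pi_n$ be the Taylor polynomial at $0$, of degree $\lceil\alpha\rceil$, of the part of $g_n$ with spectrum in the unit ball. By the Cauchy--Schwarz inequality and $2\alpha>d$, the functions $g_n-\Pi_n$ are locally equicontinuous and bounded by $C(1+|\cdot|)^{\lceil\alpha\rceil+1}$. The constraint then bounds the integral of $\Pi_n^2$ over the unit ball against $\mu_{n,u}$. By vague convergence, the coefficients of $\Pi_n$ are bounded. Along a subsequence, $g_n$ therefore tends to some $g$, locally uniformly and as tempered distributions. We have $p(u)\int g^2\le\liminf\int g_n^2\,d\mu_{n,u}$, so $g\in L^2$. Testing $\hat g_n$ against smooth functions compactly supported away from $0$ gives $\int|\hat g|^2/f\,dm\le\liminf\int|\hat g_n|^2/f_n\,dm$. So $g$ has limit energy at most $1$, and (A.8) follows.

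{\it Step 3: fixed parameters.} Let $\vz=(Z(Lu_j))_j$, and write $c\,k_\theta(\vw)$ for the candidate variance of $Z(x)-\vw^T\vz$. Then $v_{c,\theta}$ is the minimum of $c\,k_\theta(\vw)+|\vw|^2$, attained at the kriging weights $\vw_{c,\theta}$. It is concave in $c$, with derivative $k_\theta(\vw_{c,\theta})$. So (A.8) can be differentiated in $c$, which gives
$$
c\,k_\theta(\vw_{c,\theta})/v_{c,\theta}\to\gamma,\qquad|\vw_{c,\theta}|^2/v_{c,\theta}\to1-\gamma.
$$
With $\vw=\vw_{\bar c,\theta_0}$, the actual error $Z(x)-\vw^T\vy$ is centered Gaussian with variance $c_0k_{\theta_0}(\vw)+r_n|\vw|^2$. This proves the limit law with $(\bar c,\theta_0)$ in place of $(\tilde c,\tilde\theta)$.

{\it Step 4: estimated parameters.} For $\theta<\theta'$ we have $k_{\theta'}\le k_\theta$. Evaluating the quadratic criterion for $\theta'$ at $\vw_{c,\theta}$, we obtain
$$
(\vw_{c,\theta}-\vw_{c,\theta'})^T\big(I+T(c,\theta')\big)(\vw_{c,\theta}-\vw_{c,\theta'})\le v_{c,\theta}-v_{c,\theta'}=o(N/n).
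$$
Since ${\rm Cov}(\vy)\le C(I+T)$, it follows that $\hat Z_{\bar c,\theta}-\hat Z_{\bar c,\theta_0}=o_P(\sqrt{N/n})$ for each $\theta$.

Let $\Sigma$ be the candidate covariance matrix of $(Z(x),\vy)$ and let $\vb=(1,-\vw_{c,\theta})$. Then $\vb^T\Sigma\vb=v_{c,\theta}$, and $\vb$ is $\Sigma$-orthogonal to all vectors with first entry $0$. The derivatives of $\vb$ are such vectors, and every derivative of $\Sigma$ lies between $-C\Sigma$ and $C\Sigma$. Differentiating the orthogonality relation, we find by induction that the derivatives of $\vb$ have $\Sigma$-norm $O(\sqrt{N/n})$. The true covariance is at most $C\Sigma$, so Sobolev's inequality gives $\sup|\nabla\hat Z_{c,\theta}|=O_P(\sqrt{N/n})$. Also $|\nabla\log v_{c,\theta}|\le C$. Using finite nets of $\Theta$, we conclude that $\hat Z_{\tilde c,\tilde\theta}-\hat Z_{\bar c,\theta_0}=o_P(\sqrt{N/n})$ and that $v_{\tilde c,\tilde\theta}/v_{\bar c,\theta_0}\to1$ in probability. The value for ML follows by taking $\bar c=c_*$. \hfill$\square$

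\head{Proof of Theorem 4.1.} By Theorem~3.1, $\hat c$ is interior to $\CC$ with probability tending to $1$, and then $G_1(\hat c,\hat\theta)=0$. Uniformly over the points where $G_1=0$, (A.6) gives
$$
\beta=\frac{(1-r_n)\lambda_1}{1-\lambda_1}+O_P\big(U_2/N+N^{-1/2}\big).
$$
Substitute this in (A.6) for $k=2$. The coefficient of $(1-r_n)U_2$ is, by Lemma~2.2,
$$
\frac{\lambda_1(1-\lambda_2)}{1-\lambda_1}-\lambda_2=\frac{\lambda_1-\lambda_2}{1-\lambda_1}\to\frac{2/(2\nu+d)}{2\nu/(2\nu+d)}=\frac1\nu .
$$
So, uniformly over these points,
$$
G_2=(1-r_n)\,U_2\left(\frac1\nu+o(1)\right)+\Delta E_2+O_P\left(\frac{U_2^2}N+\frac{U_2}{N^{1/2}}+S^{1/2}\right). \eqno({\rm A}.9)
$$

{\it Part 1.} By Lemma~2.2, $U_2/N$ and $N^{-1/2}$ are $O(1/M_n)$, $S=O(U_2/M_n)$, and $U_2/M_n$ is bounded away from $0$. All terms of (A.9) but the first are thus $O_P(U_2/M_n)$. With probability tending to $1$, $\partial_\theta\ell$ therefore has the strict sign of $1-r_n$ wherever $\partial_c\ell=0$. This proves Part 1.

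{\it Part 2.} Here $U_2\asymp L^dM_n$ and $U_2^2=o(NL^d)$. By Lemma~2.3, $E_2\asymp S\asymp L^d$. The last term of (A.9) is thus $o_P(L^d)$. At a minimizer over the rectangle we have $\Delta G_2\le0$. If $(1-r_n)M_n\to0$, this gives $\Delta^2\le|\Delta|\,o_P(1)$, so $\hat\theta$ is consistent. Conversely, if $\hat\theta$ is consistent, then $G_2(\hat c,\hat\theta)=0$ with probability tending to $1$ and $\Delta E_2=o_P(L^d)$. Then (A.9) forces $(1-r_n)M_n\to0$. \hfill$\square$

\head{Proof of Theorem 4.2.} Let $k_0$ be the true covariance function (1.1). In the original units, $\hat\tau^2_{\rm EV}$ has mean $\tau_0^2+\sigma_0^2-\eta$ and variance
$$
2\iint k_0(L(u-u'))^2\,d\mu_n(u)\,d\mu_n(u')+O(1/n).
$$
This tends to $0$, because $k_0$ is bounded and vanishes at infinity, and the weak limit of $\mu_n\otimes\mu_n$ gives no mass to the diagonal. Now apply Part 1 of Theorem~3.1 along the curve $c=\hat\tau^2_{\rm EV}\theta^{2\nu}/\kappa_\nu$, enlarging $\CC$ if necessary. The ratio of the two sides of (1.4) tends in probability, uniformly over $\Theta$, to
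$$
(1-\gamma)\,\frac{\tau_0^2\theta_0^{2\nu}}{\tau_*^2\theta^{2\nu}}+\gamma r .
$$
This function is strictly decreasing and equals $1$ at $\theta_*$. The ratio is continuous in $\theta$, so the claims follow. If $r=1$, then $\sigma_0^2-\eta\to0$ since $\eta$ is bounded, and $(\tau_*,\theta_*)=(\tau_0,\theta_0)$. \hfill$\square$

\head{Proof of Theorem 4.3.} {\it Part 1.} The function $\log(1+x)-x/(1+x)$ is nonnegative, increasing and unbounded on $[0,\infty)$. So Steps 1 and 3 of the proof of Theorem~3.3 apply to $\ell^\sharp$, with this function in place of $\log(1+x)$. The limit criterion becomes
$$
\iint\left(\log(1+pf)+\frac{1+pf_0}{1+pf}-1\right)du\,dm .
$$
The integrand is minimal exactly when $f=f_0$. The unique minimizer is therefore $(t,\nu)=(1,\nu_0)$, where the last part of Step 1 applies. Both assertions follow, since $t=c/c_0$ when $\nu$ is known.

{\it Part 2.} We have $\partial\,\tr A=\tr(B^2\partial T)$. So the scores of $\ell^\sharp$ are obtained by replacing $G_k$ by $G_k^\sharp:=G_k+V_k$. By (A.6) with $r_n=0$,
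$$
G_k^\sharp=\beta\,(U_k-V_k)+\Delta E_k+W_k .
$$
At a minimizer over the rectangle, $\beta G_1^\sharp\le0$ and $\Delta G_2^\sharp\le0$. Adding these inequalities gives
$$
\beta^2(U_1-V_1)+\Delta^2E_2\le C|\beta\Delta|\,U_2+|\beta W_1|+|\Delta W_2| .
$$
By Lemmas~2.2 and 2.3, $U_1-V_1\asymp N$, $E_2\asymp L^d$ and $U_2=o((NL^d)^{1/2})$. The cross term can thus be absorbed in the left side. By Lemma~A.1, $W_1=O_P(N^{1/2})$ and $W_2=O_P(L^{d/2})$. Hence $\beta=O_P(N^{-1/2})$ and $\Delta=O_P(L^{-d/2})$.

With probability tending to $1$ the minimizer is then interior, and $G_2^\sharp=0$ there. In this equation, $\beta(U_2-V_2)=o_P(L^{d/2})$. The bound on $\nabla W_2$ gives $W_2=W_2(c_0,\theta_0)+o_P(L^{d/2})$. Also $E_2=(2\alpha\theta_0J+o_P(1))L^d$, where from now on $J$, $K$ and $A$ are evaluated at the truth.

Write $\vy=T_0^{1/2}\vg$ with $\vg$ standard normal. Then $W_2(c_0,\theta_0)$ is the centered form $\vg^TAKA\vg$, and by Lemma~2.3 it equals $\vg^TK\vg-\tr K+o_P(L^{d/2})$. Therefore
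$$
\theta^\sharp-\theta_0=-\frac{\vg^TK\vg-\tr K}{2\alpha\theta_0JL^d}+o_P(L^{-d/2}).
$$
On the other hand,
$$
{\cal S}_n=-\alpha\theta_0\,(\vg^TK\vg-\tr K),\qquad{\cal I}_n=2\alpha^2\theta_0^2\,\tr K^2\sim2\alpha^2\theta_0^2JL^d,
$$
with $J=|D|\,\Gamma(2-d/2)(4\pi)^{-d/2}\theta_0^{d-4}$. This gives the stated expansion and the equivalent of ${\cal I}_n$. Finally, the eigenvalues of $K$ are bounded and $\tr K^2\to\infty$, so ${\cal S}_n/{\cal I}_n^{1/2}$ is asymptotically standard normal by Lyapunov's theorem. \hfill$\square$

\end{document}
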